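# ON THE EXACT RATE OF CONVERGENCE FOR SEQUENTIAL DENSITY ESTIMATION AT TYPICAL POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Delta_\tau(t)$ be the uniform distance from normality of the normed Wolverton–Wagner estimator of $f(t)$, based on a random number $\tau$ of observations. The bandwidths are $h_n=n^{-\lambda}$, $1/3<\lambda<1$, and $f$ is positive on $[0,1]$ with bounded second derivative. The kernel is centred, Lipschitz and compactly supported, with $\int K^3\neq0$. We prove that the largest value of $\int_0^1\Delta_\tau(t)\,dt$ over all indices $n\le\tau\le(1+\epsilon)n$, $0<\epsilon\le1$, has the exact order
$$(nh_n)^{-1/2}+\{h_n\,\epsilon\log(2/\epsilon)\}^{1/2}.$$
Over all $\tau\ge n$ the exact order is $(nh_n)^{-1/2}+h_n^{1/2}$, which is at best $n^{-1/4}$. Moreover, outside a set of $d$-dimensional measure zero, the Hausdorff-metric condition in a theorem of Fotopoulos can be deleted at the cost of a term $o(h_n^{d/2})$. An example shows that this term is sharp when $\lambda d<1-\lambda$; otherwise it is negligible.

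*Key words and phrases.* Random central limit theorem, Berry–Esseen inequality, Wolverton–Wagner estimator, lower bounds, mutual information.

## 1. Introduction

This paper asks how far the known rates of normal approximation for randomly indexed density estimators can be improved when one sample size has to serve all the points of an interval.

Let $X_1,X_2,\dots$ be i.i.d. with density $f$, let $\mathcal F_j=\sigma(X_1,\dots,X_j)$, and let
$$f_n(t)=\frac1n\sum_{j=1}^n h_j^{-1}K\big((t-X_j)/h_j\big).$$
Write $U_j(t)$ for the $j$-th summand minus its mean, and $\sigma_j^2(t)$ for its variance. Put $S_n=\sum_{j\le n}U_j$, $s_n^2=\sum_{j\le n}\sigma_j^2$ and $b_n=n(Ef_n-f)$. An *index* $\tau$ is any positive integer-valued random variable. It may depend on the whole sequence, but not on $t$. Define
$$Z_n(t)=\frac{n(f_n(t)-f(t))}{s_n(t)}=\frac{S_n+b_n}{s_n},\qquad \Delta_\tau(t)=\sup_x|P(Z_\tau(t)\le x)-\Phi(x)|,$$
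with $Z_n=0$ if $s_n=0$. The Lyapunov ratio of $S_n$ has the order $L_n=(nh_n)^{-1/2}$.

Carroll [5] proved a central limit theorem for such estimators, and Isogai [8] and Basu and Sahoo [2] supplied rates. Fotopoulos [7] considered indices with
$$P\big(|T_n/(nT)-1|>\epsilon_n\big)=O(\epsilon_n^{1/2}),\qquad L_n^2\le\epsilon_n\to0,\tag{1.1}$$
where $T\ge c_0>0$ is random. (He writes the condition for $s^2_{T_n}/s^2_{[nT]}$, which changes $\epsilon_n$ by a constant factor.) His bound is
$$\Delta_{T_n}(t)=O(\epsilon_n^{1/2})+O(\delta_n),\tag{1.2}$$
where $\delta_n$ is governed by an assumed decay of the Hausdorff distance from $\sigma(T)$ to the $\sigma$-field of the first $n$ summands. For i.i.d. sums, Landers and Rogge showed that $\epsilon_n^{1/2}$ is exact [10], that no rate holds for a general $T$ [11], and found the sharp $\delta_n$ [12].

These results concern one sum, that is, one point $t$, and leave open whether an index can be harmful at many points at once. We show that, in the mean over $t$, a window of relative width $\epsilon$ costs $\{h_n\epsilon\log(2/\epsilon)\}^{1/2}$ instead of $\epsilon^{1/2}$. An unrestricted $\tau\ge n$ costs $h_n^{1/2}$. Examples show that both orders are attained, the logarithm included when $K$ is Lipschitz. Unlike [7], we require $K$ to have compact support.

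Several ideas are borrowed. Bracketing by the events "for all $\nu$" and "for some $\nu$" is taken from [7, 12]. Bounding a selection effect by mutual information is due to Russo and Zou [15], and chaining such bounds to Asadi, Abbe and Verdú [1]. Our way of ending the chain is modelled on Ossiander's truncation [14]. The order $h_n^{1/2}$ is suggested by the theory of empirical distributions of independent processes [9], applied to $1/h_n$ of them.

Throughout, $n$ is sufficiently large, and $c,C$ are positive constants that do not depend on $n,t,\epsilon$ or the index. Integrals in $t$ are over $[0,1]$, $\varphi=\Phi'$, and
$$a_n=(n/h_n)^{1/2},\qquad \rho=\rho(t,t')=\min\{1,|t-t'|/h_n\}.$$

Section 2 states the upper bounds and Section 3 proves them. Section 4 contains the examples and the exact orders. The lemmas, together with the classical inequalities (A)–(C) that we use, are in Section 5.

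## 2. The Order of Approximation at Typical Points

The following conditions are assumed everywhere.

- **K1:** $K$ is bounded and measurable, vanishes outside $[-1,1]$, and satisfies $\int K=1$, $\int uK(u)\,du=0$.
- **H:** $h_n=n^{-\lambda}$ with $1/3<\lambda<1$. This notation is also used for real $n$.
- **F:** $f$ and $f''$ are bounded, and $f>0$ on $[0,1]$.

Two further conditions are used only for lower bounds.

- **K2:** $K$ is Lipschitz on $\mathbf R$.
- **K3:** $\int K^3\ne0$.

**Theorem 1.** *For every index $\tau\ge n$,*
$$\int(\Delta_\tau(t)-CL_n)_+^2\,dt\le Ch_n.\tag{2.1}$$
*If $n\le\tau\le(1+\epsilon)n$ with $0<\epsilon\le1$, then*
$$\int\Delta_\tau(t)\,dt\le CL_n+C\{h_n\epsilon\log(2/\epsilon)\}^{1/2}.\tag{2.2}$$

**Theorem 2.** *Let $T\ge c_0>0$ be any random variable, and let $0<d\le1$. There is a set of $d$-dimensional Hausdorff measure zero such that, for every $t\in[0,1]$ outside it and all indices satisfying (1.1),*
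$$\Delta_{T_n}(t)=O(\epsilon_n^{1/2})+o(h_n^{d/2}).\tag{2.3}$$

We make three remarks before the proofs.

(i) If $\lambda\ge1/2$, then $h_n^{1/2}\le L_n$. Every index $\tau\ge n$ then has the fixed-sample rate in the mean. Also, for almost every $t$, (1.2) holds with $\delta_n=0$ however $T$ depends on the data.

(ii) If $\tau$ leaves the range in Theorem 1 with probability $p$, then $p$ is added to $CL_n$. To profit from (2.2), one therefore needs a smaller exceptional probability than (1.1) provides.

(iii) For the rectangular kernel, the lower bound in Lemma 1(ii) holds with $\rho$ in place of $\rho^2$. The proof below then gives (2.2) without the logarithm.

## 3. Proofs

Let $X_j^t=X_j$ if $|X_j-t|\le2h_j$, and let $X_j^t$ be a fixed symbol $*$ otherwise. For a random variable $W$ with finitely many values, put
$$\iota_j(t)=I(W;X_j^t\mid X_1,\dots,X_{j-1}),\qquad J_n(W,t)^2=\sum_{j\ge1}\min(1,j/n)^{\lambda+1/2}\,\iota_j(t),\tag{3.1}$$
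where $I$ is mutual information.

**A common estimate.** Fix a large real $n$, numbers $0<\epsilon\le1$ and $L_n^2\le\eta\le1/4$, and an index $\tau$. Fix also an event $A$ of positive probability and a random variable $V$ with $0\le V\le1$ on $A$. Put
$$m=[n/2],\qquad y(v)=n(1+\epsilon v),\qquad q_k=(\epsilon2^{-k})^{1/2},$$
$$r=\eta^{1/2}P(A),\qquad p_0=P\big(A,\ |\tau/y(V)-1|>\eta\big).$$
For $k\ge0$, let $W_k=\min(\lfloor2^kV\rfloor,2^k-1)$ on $A$ and $W_k=*$ off $A$. Thus $W_k$ determines $W_{k-1}$. Set $H_k=H_k(t)=2J_n(W_k,t)$.

A tilde means that the $X_j$ with $j>m$ are replaced by fresh independent copies, while $A$, $V$ and the $W_k$ are left unchanged.

We consider only $|x|\le\eta^{-1/2}$. By monotonicity, this changes $\sup_x|P(A,Z_\tau\le x)-P(A)\Phi(x)|$ by at most $P(A)\Phi(-\eta^{-1/2})\le r$.

*Step 1.* With $\nu_*=\lceil y(V)\rceil$, we claim that
$$|P(A,\tilde Z_{\nu_*}\le x)-P(A)\Phi(x)|\le C\Big(r+H_0+\epsilon\sum_{k\ge1}2^{-k/2}H_k\Big).\tag{3.2}$$
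Extend $s_y^2$ to real $y$ by linear interpolation. For $n\le y\le3n$ set
$$g(y,z)=\Phi(w),\qquad w=(xs_y-z)(s_y^2-s_m^2)^{-1/2}.$$
By Lemma 1, $|\partial_yw|\le C(|x|+|w|)/n$ and $|x|\le C(|w|+|z|/a_n)$. Hence
$$|\partial_yg|\le \frac{C(1+|x|)}n\le CL_n,\qquad|\partial_zg|\le \frac C{a_n},\qquad|\partial_y\partial_zg|\le \frac{C(1+|z|/a_n)}{na_n}.$$
Inequality (A), applied conditionally to the resampled block, now gives
$$P(A,\tilde Z_{\nu_*}\le x)=E1_Ag(y(V),S_m)+O(r).$$
Applied to $S_m$, it gives $Eg(y,S_m)=\Phi(x)+O(L_n)$ for each fixed $y$.

It remains to bound $E1_A\bar g(V)$, where $\bar g(v)=g(y(v),S_m)-Eg(y(v),S_m)$. With $V_k=2^{-k}W_k$, bounded convergence gives
$$E1_A\bar g(V)=E1_A\bar g(0)+\sum_{k\ge1}E1_A\{\bar g(V_k)-\bar g(V_{k-1})\}.$$
The $k$-th term has the form $\sum_i\operatorname{Cov}(1_{\{W_k=i\}},u_i(S_m))$, where $|u_i'(z)|\le C\epsilon2^{-k}(1+|z|/a_n)/a_n$. By Lemma 4(ii), its modulus is at most $C\epsilon2^{-k/2}H_k$. In the same way, $|E1_A\bar g(0)|\le CH_0$. This proves (3.2).

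*Step 2.* On $A$, let $\mathcal N_k$ be the set of integers in
$$[(1-\eta)y(V_k),\ (1+\eta)y(V_k+2^{-k})].$$
These sets decrease with $k$, lie in $[3n/4,3n]$, and contain $\nu_*$. They also contain $\tau$, except on an event of probability at most $p_0$. Define
$$G_k=A\cap\{Z_\nu\le x\text{ for all }\nu\in\mathcal N_k\},\qquad B_k=A\cap\{Z_\mu\le x<Z_\nu\text{ for some }\mu,\nu\in\mathcal N_k\}.$$
Then $G_{k-1}\subset G_k$ and $G_k\setminus G_{k-1}\subset B_{k-1}$. Moreover,
$$|P(A,Z_\tau\le x)-P(G_k)|\le p_0+P(B_k),\qquad|P(A,\tilde Z_{\nu_*}\le x)-P(\tilde G_k)|\le P(\tilde B_k).$$

Apply Lemma 2 with $q=\max(q_k,\eta^{1/2})$. If $|x|\le1/q$, part (ii) gives $P(\tilde B_k)\le CqP(A)$. Otherwise $q=q_k$, and part (iii) gives $P(\tilde B_k)\le Cq_k^2$. In both cases,
$$P(\tilde B_k)\le C(q_k+r).\tag{3.3}$$
By Lemma 4(i), $P(B_k)\le2P(\tilde B_k)+2H_k^2$. Consequently, for every $k\ge0$,
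$$\begin{aligned}&\big|P(A,Z_\tau\le x)-P(A)\Phi(x)-\{P(G_k)-P(\tilde G_k)\}\big|\\&\qquad\le p_0+C\Big(r+q_k+H_k^2+H_0+\epsilon\sum_{j\ge1}2^{-j/2}H_j\Big).\end{aligned}\tag{3.4}$$

*Step 3.* Let $k\ge0$ be the least integer with $q_{k+1}<\max(H_{k+1}^2,r)$. For $1\le j\le k$ we have $H_j^2\le q_j$ and $r\le q_j$. Lemma 4(i) and (3.3) therefore yield
$$|P(G_j\setminus G_{j-1})-P(\tilde G_j\setminus\tilde G_{j-1})|\le H_j^2+2H_jP(\tilde B_{j-1})^{1/2}\le Cq_j^{1/2}H_j.$$
Since $H_0\le C$, we also have $|P(G_0)-P(\tilde G_0)|\le CH_0$ and $H_k^2\le q_k+CH_0$. Finally,
$$q_k=\sqrt2\,q_{k+1}\le\sqrt2\,(r+q_{k+1}^{1/2}H_{k+1}).$$
Inserting these bounds in (3.4), we obtain
$$\sup_x|P(A,Z_\tau(t)\le x)-P(A)\Phi(x)|\le p_0+Cr+C\sum_{k\ge0}2^{-k/4}H_k(t).\tag{3.5}$$

**Proof of (2.1).** For each $l\ge0$, apply (3.5) with $2^ln$ in place of $n$ and
$$\epsilon=1,\qquad\eta=L_{2^ln}^2,\qquad A=\{2^ln\le\tau<2^{l+1}n\},\qquad V=\tau/(2^ln)-1.$$
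Then $p_0=0$, and the terms $r$ add up to at most $L_n$. By Lemma 3 with Lebesgue measure, the sum of the remaining terms has $L^2$-norm at most
$$C\sum_{l,k\ge0}2^{-k/4}\{(k+1)h_{2^ln}\}^{1/2}\le Ch_n^{1/2}.\qquad∎$$

**Proof of (2.2).** Take $A=\Omega$, $\eta=L_n^2$ and $V=(\tau-n)/(\epsilon n)$. Then $p_0=H_0=0$ and $P(G_0)=P(\tilde G_0)$. Choose measurable functions $\alpha(t)=\pm1$ and $x(t)$, with $|x(t)|\le1/L_n$, such that
$$\Delta_\tau(t)\le\alpha(t)\{P(Z_\tau(t)\le x(t))-\Phi(x(t))\}+CL_n.$$
Form $G_k(t)$ and $B_k(t)$ with $x=x(t)$. Let $k^*$ be the least $k\ge0$ with $q_k\le L_n$, so that $k^*\le C\log n$.

Divide $[0,1]$ into intervals $Q$ of equal length $|Q|\in[h_{3n}/2,h_{3n}]$. For each $Q$ and $1\le k\le k^*$, put
$$\psi_k=|Q|^{-1}\int_Q\alpha(t)1_{G_k(t)\setminus G_{k-1}(t)}\,dt.$$
By parts (ii) and (iii) of Lemma 2,
$$E\tilde\psi_k^2\le|Q|^{-2}\iint_{Q^2}P\big(\tilde B_{k-1}(t)\cap\tilde B_{k-1}(t')\big)\le|Q|^{-2}\iint_{Q^2}\frac{Cq_k^2}{q_k+\rho}\le Cq_k^2\log(2/q_k).$$

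For $t,t_0\in Q$ and $j\le3n$, the variable $U_j(t)$ is a function of $X_j^{t_0}$. So Lemma 4(i) applies to $\psi_k$ at every $t_0\in Q$. Integrating over $t_0$ and summing over $Q$ and $k$, we get
$$\Big|\int\alpha\,\{P(G_{k^*})-P(\tilde G_{k^*})\}\,dt\Big|\le C\sum_{k=1}^{k^*}\int\big\{H_k^2+q_k\log^{1/2}(2/q_k)\,H_k\big\}\,dt.$$
Lemma 3 gives $\int H_k^2\,dt\le Ckh_n$. Together with (3.4) for $k=k^*$, this shows that
$$\int\Delta_\tau\,dt\le C\big(L_n+h_n\log^2n+\{h_n\epsilon\log(2/\epsilon)\}^{1/2}\big).$$
Since $\lambda>1/3$, we have $h_n\log^2n\le CL_n$. ∎

**Proof of Theorem 2.** For each $l\ge0$, apply (3.5) to $\tau=T_n$, with $c_02^ln$ in place of $n$ and
$$\epsilon=1,\quad\eta=\max(\epsilon_n,L_{c_0n}^2),\quad A=\{c_02^l\le T<c_02^{l+1}\},\quad V=T/(c_02^l)-1.$$
The resulting variables $W_{k,l}$ depend only on $T$. Summing over $l$,
$$\Delta_{T_n}(t)\le O(\epsilon_n^{1/2})+CR_n(t),\qquad R_n(t)=\sum_{l,k\ge0}2^{-k/4}J_{c_02^ln}(W_{k,l},t).$$
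For any measure $\mu$ as in Lemma 3, Minkowski's inequality gives
$$\Big(\sum_{i\ge0}h_{2^i}^{-d}\int R_{2^i}^2\,d\mu\Big)^{1/2}\le C\sum_{l,k\ge0}2^{-k/4}2^{-l\lambda d/2}(k+1)^{1/2}<\infty.$$
As $R_n$ is nonincreasing in $n$, it follows that $R_n(t)=o(h_n^{d/2})$ for $\mu$-almost every $t$. The set where this fails is Borel. By Frostman's lemma [13, Theorem 8.8], a Borel set of positive $d$-dimensional measure carries a nonzero $\mu$ of this kind. Hence that set has $d$-dimensional measure zero. ∎

## 4. Lower Bounds and the Exact Order of Convergence

By (2.1), the set where $\Delta_\tau>CL_n+\delta$ has measure at most $Ch_n/\delta^2$. Our first example shows that this relation between the size of the error and the size of the set is attained by stopping rules. Here again $m=[n/2]$.

**Theorem 3.** *Let $\Gamma\subset[0,1]$ be nonempty and covered by $M$ intervals of length $h_n$. There is a stopping rule $\tau\in\{n,2n\}$, determined by $X_{m+1},\dots,X_n$, such that for all $t\in\Gamma$ and all $x$,*
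$$P(Z_\tau(t)\le x)\ge\tfrac12+cM^{-1/2}-C(L_n+|x|).$$
*In particular, one such rule has $\Delta_\tau(t)\ge ch_n^{1/2}-CL_n$ at every $t\in[0,1]$.*

**Proof.** Let $B=\{y:\operatorname{dist}(y,\Gamma)\le h_m\}$ and $p=P(X_1\in B)$. By F, $ch_n\le p\le\min(CMh_n,1-c)$. Let $Y$ be the standardized version of $\sum_{m<j\le n}1_B(X_j)$. Take $\tau=n$ if $Y\le0$, and $\tau=2n$ otherwise.

For $t\in\Gamma$ and $m<j\le n$,
$$\operatorname{Cov}(U_j(t),1_B(X_j))=(1-p)(f(t)+o(1))\ge c.$$
The correlation $r_\nu$ of $Y$ and $S_\nu(t)$ therefore satisfies
$$r_n\ge c(h_n/p)^{1/2}\ge cM^{-1/2},\qquad r_n^2\le1-s_m^2/s_n^2\le1-c,\qquad r_{2n}=r_ns_n/s_{2n}\le(1-c)r_n.$$
The summands of $Y$ are $O(L_n)$. Apply (B) to the events $\{Z_n\le x,Y\le0\}$ and $\{Z_{2n}\le x,Y>0\}$. The formula for normal quadrant probabilities gives
$$P(Z_\tau\le x)=\tfrac12+\frac{\arcsin r_n-\arcsin r_{2n}}{2\pi}+O(L_n+|x|),$$
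and the theorem follows. ∎

The next example produces the logarithm. Its source is the places where $t\mapsto Z_n(t)$ meets zero with a small slope, since a few extra observations move such a zero a long way.

**Theorem 4.** *Assume K2, and let $0<\epsilon\le1$. There is an index $n\le\tau\le(1+\epsilon)n$, with at most two values, such that*
$$\int\Delta_\tau(t)\,dt\ge c\{h_n\epsilon\log(2/\epsilon)\}^{1/2}-CL_n.$$

**Proof.** Write $h=h_n$ and $L=L_n$. It suffices to treat $\epsilon\le\epsilon_0$, where $\epsilon_0$ is a small constant. We may also assume that $h\epsilon\log(2/\epsilon)>L^2$. This forces $\lambda<1/2$ and
$$\epsilon\ge n^{2\lambda-1}/\log(2n).\tag{4.1}$$
Let $n'=[(1+\epsilon)n]$, and let $G(\nu)$ be the Lebesgue measure of $\{t\in[0,1]:Z_\nu(t)>0\}$. Choose $\tau\in\{n,n'\}$ to maximize $G$. By (A), $EG(n)$ and $EG(n')$ equal $\frac12+O(L)$. Hence
$$\int\Delta_\tau\,dt\ge EG(\tau)-\tfrac12\ge\tfrac12E|G(n')-G(n)|-CL.\tag{4.2}$$
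We bound the last expectation by correlating $G(n')-G(n)$ with a bounded variable.

*Step 1: three blocks.* Put
$$\delta=\tfrac1{10}\min(1-2\lambda,3\lambda-1)\le\tfrac1{50},\qquad\kappa=\max(\epsilon^{1/2},n^{-\delta}),\qquad p=n-\lceil\kappa^2n\rceil.$$
Let $\sigma^2=s_n^2-s_p^2\asymp\kappa^2a_n^2$, and define
$$z(t)=S_p/\sigma,\qquad D(t)=(S_{n'}-S_n)/\sigma,\qquad R(t,t')=\operatorname{Cov}(D(t),D(t')).$$
By Lemma 1, there is a constant $\rho_0\in(0,1)$ such that
$$R(t,t)\le C,\qquad\int|R(t,t')|\,dt'\le Ch\epsilon\kappa^{-2},\qquad R(t,t')\ge c\epsilon\kappa^{-2}\ \text{ if }\rho\le\rho_0.\tag{4.3}$$
Define the $\mathcal F_p$-measurable quantities
$$w(t)=\int_{\mathbf R}\varphi\big(z(t)+R(t,t)^{1/2}u\big)\varphi(u)\,du,\qquad v=\iint w(t)w(t')R(t,t')\,dt\,dt',$$
and put $v_0=Ev$. As a function of $z$, the weight $w$ is positive and uniformly Lipschitz. It is at most $Ce^{-cz^2}$, and at least $c$ when $|z|\le1$.

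*Step 2: the size of $v$.* Lemma 2(i) with $q=\kappa$ gives $Ew(t)w(t')\le C\kappa^2/(\kappa+\rho)$.

By Lemma 1(ii), the covariance matrix of $(S_p(t),S_p(t'))/a_n$ has eigenvalues of the orders $1$ and $\rho^2$. If $\rho\ge\kappa$, the corresponding normal density is at least $c/\rho$ on $[-c\kappa,c\kappa]^2$. Since $L=o(\kappa^5)$, inequality (B) gives
$$Ew(t)w(t')\ge c\kappa^2/\rho-CL\rho^{-3}\ge c\kappa^2/\rho\qquad(\rho\ge\kappa).$$
Split the integral defining $v_0$ at $\rho=\kappa$ and $\rho=\rho_0$, and use (4.3). For small $\epsilon_0$ we obtain
$$v_0\ge ch\epsilon\log(\rho_0/\kappa)-Ch\epsilon\ge ch\epsilon\log(2/\epsilon),\tag{4.4}$$
because $\log(1/\kappa)\ge\delta\log(1/\epsilon)$.

Changing one of $X_1,\dots,X_p$ changes $w$ by at most $C/(\kappa a_n)$ in $L^1[0,1]$. It therefore changes $v$ by at most $Ch\epsilon/(\kappa^3a_n)$. The Efron–Stein inequality gives
$$\operatorname{Var}v\le Ch\kappa^{-6}(h\epsilon)^2=o(v_0^2).\tag{4.5}$$

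*Step 3: the middle block.* Put $Y=v_0^{-1/2}\int w(t)D(t)\,dt$. The variables $X_{p+1},\dots,X_n$ are independent of $(Y,z,D)$. By (A), the conditional probability of $\{Z_{n'}(t)>0\}$, given all the other observations, is
$$\Phi(z+D)+O\big(L\kappa^{-1}(1+|z+D|)^{-3}\big).$$
The bias is absorbed here because $|b_{n'}|/\sigma\le CL/\kappa$. By Lemma 2(i) with $t=t'$, the variable $z$ lies in any unit interval with probability at most $C\kappa$. As $D$ is independent of $z$, the error has expectation $O(L)$. The same holds for $Z_n$, with $D$ replaced by $0$. Therefore
$$E\big[\sin Y\,(G(n')-G(n))\big]=\int E\big[\sin Y\,\{\Phi(z+D)-\Phi(z)\}\big]\,dt+O(L).\tag{4.6}$$

*Step 4: the last block.* Given $\mathcal F_p$, the vector $(Y,D(t))$ is a sum of at most $\epsilon n$ independent centred vectors. By Lemma 1(i) and (4.4), their coordinates are bounded by $C\kappa^{-1}(n\epsilon)^{-1/2}$ and $CL/\kappa$. The function $(y,u)\mapsto\sin y\,\{\Phi(z+u)-\Phi(z)\}$ has bounded third derivatives. So Lindeberg's replacement of the summands by normal vectors with the same covariances changes its conditional expectation by at most
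$$C\kappa^{-3}\{(n\epsilon)^{-1/2}+L\epsilon\}.$$

The conditional variance of $Y$ is $v/v_0$. Its conditional covariance with $D(t)$ is
$$\gamma(t)=v_0^{-1/2}\int w(t')R(t,t')\,dt',\qquad\gamma(t)^2\le Ch\epsilon\kappa^{-4}.$$
For a centred normal pair with fixed variances, the $i$-th derivative of $Eg_1(Y)g_2(D)$ in the covariance is $Eg_1^{(i)}(Y)g_2^{(i)}(D)$. Expanding at covariance zero, we find that the normal expectation equals
$$\gamma(t)\,e^{-v/(2v_0)}\,w(t)+O(\gamma(t)^2).$$
Since $\int\gamma w\,dt=v/v_0^{1/2}$, the left side of (4.6) equals
$$v_0^{-1/2}E\big[ve^{-v/(2v_0)}\big]+O(L)+O\big(\kappa^{-3}(n\epsilon)^{-1/2}+\kappa^{-3}L\epsilon+\kappa^{-4}h\epsilon\big).$$
By (4.5), the first term is at least $v_0^{1/2}/2$. By (4.1), the last three errors, divided by $(h\epsilon)^{1/2}$, are at most
$$n^{3\delta-(3\lambda-1)/2}\log(2n),\qquad n^{3\delta-(1-2\lambda)/2},\qquad n^{4\delta-\lambda/2}.$$
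All three tend to zero. Thus $E|G(n')-G(n)|\ge v_0^{1/2}/4-CL$, and (4.2) and (4.4) finish the proof. ∎

**Corollary.** *Under K2 and K3, uniformly in $0<\epsilon\le1$,*
$$\sup_{n\le\tau\le(1+\epsilon)n}\int\Delta_\tau\,dt\asymp L_n+\{h_n\epsilon\log(2/\epsilon)\}^{1/2}.$$
*Under K3, whether the supremum is taken over indices or over stopping rules,*
$$\sup_{\tau\ge n}\int\Delta_\tau\,dt\asymp L_n+h_n^{1/2}.$$

**Proof.** In view of Theorems 1, 3 and 4, it suffices to show that $\Delta_n(t)\ge cL_n$. By Lemma 1(i) and K3, $\gamma_n=s_n^{-3}\sum_{j\le n}EU_j^3$ satisfies $|\gamma_n|\asymp L_n$. The summands of $S_n/s_n$ are $O(L_n)$, and $b_n/s_n=o(L_n)$. Expanding the characteristic function, we get, uniformly in $0\le\xi\le1$,
$$E\sin(\xi Z_n)=-\tfrac16\gamma_n\xi^3e^{-\xi^2/2}+o(L_n).$$
The function $g(z)=\int_0^1\xi(1-\xi)\sin(\xi z)\,d\xi$ is odd, and $|g'(z)|\le C/(1+z^2)$. Hence $cL_n\le|Eg(Z_n)|\le C\Delta_n(t)$. ∎

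**Comments.** (i) For unrestricted $\tau\ge n$, the best order under H is $n^{-1/4}$, reached at $\lambda=1/2$.

(ii) Consider windows of width $\epsilon=n^{-a}$. The order $n^{-1/3+\delta}$ announced in [7] can be guaranteed in the mean for every $\delta>0$, by a choice of $\lambda$, if and only if $a\ge1/3$. The bound (1.2) needs $a\ge2/3$.

(iii) The index of Theorem 4 looks ahead, as the indices of [7] may. We have not determined whether stopping rules attain (2.2) for small $\epsilon$.

We turn to (2.3). If $\lambda d\ge1-\lambda$, its second term is absorbed by the first. In all other cases it cannot be improved.

**Theorem 5.** *Let $0<d\le1$ with $\lambda d<1-\lambda$, and let $0<\omega_n\to0$. Suppose that $\Gamma\subset[0,1]$ can be covered by $O(u^{-d})$ intervals of length $u$ as $u\to0$. Then there is a random variable $T\in\{1,2\}$ such that*
$$\limsup_{n\to\infty}\frac{\Delta_{nT}(t)}{\omega_nh_n^{d/2}}=\infty\qquad\text{for every }t\in\Gamma.$$

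For $d=1$ one may take $\Gamma=[0,1]$. For $d<1$ one may take a self-similar Cantor set, which has positive $d$-dimensional measure.

**Proof.** We have $L_n=o(h_n^{d/2})$. Choose large integers $n_k$, $k\ge1$, with
$$n_{k+1}\ge4n_k,\qquad n_{k+1}^\lambda\ge n_k^{1+\lambda},\qquad\omega_{n_k}+L_{n_k}h_{n_k}^{-d/2}\le4^{-k}.$$
Let $\tau_k$ be the rule of Theorem 3 for $\Gamma$ and $n_k$. Partition $\Omega$ into events $A_k\in\mathcal F_1$ of probability $2^{-k}$, and set $T=\tau_k/n_k$ on $A_k$.

Let $n=n_k$ with $k\ge2$, and let $t\in\Gamma$. Replacing $X_1$ by an independent copy leaves $\tau_k$ unchanged and moves $Z_{\tau_k}$ by at most $CL_n$. Therefore
$$P(A_k,Z_{nT}\le0)\ge2^{-k}P(Z_{\tau_k}\le-CL_n)\ge2^{-k}\big(\tfrac12+ch_n^{d/2}-CL_n\big).$$
Off $A_k$, the variable $T$ is determined by the $X_j$ with $j\le n_{k-1}$ or $j>2n$. Also $|S_{n_{k-1}}|\le Cn_{k-1}^{1+\lambda}\le CL_na_n$. Conditioning on these $X_j$ and using (A), we get
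$$P(A_k^c,Z_{nT}\le0)=\tfrac12P(A_k^c)+O(L_n).$$
Thus $\Delta_{nT}(t)\ge(c2^{-k}-C4^{-k})h_n^{d/2}$, while $\omega_n\le4^{-k}$. ∎

## 5. Auxiliary Results

We use three classical inequalities. In the first two, the $\xi_j$ are independent and centred.

**(A)** (Bikelis [4].) If $\sum E\xi_j^2=1$, then $|P(\sum\xi_j\le x)-\Phi(x)|\le C(1+|x|)^{-3}\sum E|\xi_j|^3$.

**(B)** (Bentkus [3].) If $\xi_j\in\mathbf R^2$ and $\sum\xi_j$ has invertible covariance $\Sigma$, then its law differs from $N(0,\Sigma)$ on convex sets by at most $C\sum E|\Sigma^{-1/2}\xi_j|^3$.

**(C)** (Esseen [6].) A random vector in $\mathbf R^2$ with characteristic function $\chi$ lies in a given square of side $u$ with probability at most $Cu^2\int_{|\theta|\le1/u}|\chi(\theta)|\,d\theta$.

**Lemma 1.** *The following hold uniformly in $t,t'\in[0,1]$.*

*(i) For all $j$, we have $|U_j|\le C/h_j$, $\sigma_j^2\le C/h_j$, $E|U_j|\le C$ and $\int|U_j(t)|\,dt\le C$. As $j,n\to\infty$,*
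$$\sigma_j^2\asymp1/h_j,\qquad h_j^2EU_j^3\to f(t)\textstyle\int K^3,\qquad s_n\asymp a_n,\qquad b_n=o(L_na_n).$$

*(ii) For $n/2\le j\le3n$ and $\theta\in\mathbf R^2$,*
$$\operatorname{Var}(\theta_1U_j(t)+\theta_2U_j(t'))\ge c|\theta|^2\rho^2/h_n.$$
*Under K2, $\operatorname{Var}(U_j(t)-U_j(t'))\le C\rho^2/h_n$ for all $j\le3n$.*

**Proof.** Part (i) follows from the substitution $y=t-h_ju$. For the bias, Taylor's formula gives $|b_n|\le C\sum_{j\le n}j^{-2\lambda}=o(n^\lambda)$, and $L_na_n=n^\lambda$.

In (ii), the uncentred variable vanishes with probability at least $1/2$. Its variance is therefore at least half its second moment, hence at least $ch_j^{-1}\|\theta_1K+\theta_2K(\cdot+u)\|_2^2$, where $u=(t'-t)/h_j$. By Plancherel's theorem, the squared norm is at least
$$|\theta|^2\big(\|K\|_2^2-|\langle K,K(\cdot+u)\rangle|\big)\ge\frac{|\theta|^2}{4\pi}\int_{\mathbf R}|\hat K(\xi)|^2\sin^2(u\xi)\,d\xi\ge c|\theta|^2\min(1,u^2),$$
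because $|\hat K|\ge1/2$ near $0$. Under K2, $\|K-K(\cdot+u)\|_2^2\le C\min(1,u^2)$, which gives the last assertion. ∎

**Lemma 2.** *Let $m=[n/2]$ and $L_n\le q\le1$.*

*(i) Let $3n/4\le p\le3n$. Given $\mathcal F_m$, the vector $(S_p(t),S_p(t'))/a_n$ lies in any square of side $q$ with probability at most $Cq^2/(q+\rho)$.*

*(ii) Let $\mathcal N\subset[3n/4,3n]$ be an interval of integers of length at most $5q^2n$. Let $B(t,x)$ be the event that $Z_\mu(t)\le x<Z_\nu(t)$ for some $\mu,\nu\in\mathcal N$. If $|x|,|x'|\le1/q$, then*
$$P(B(t,x)\cap B(t',x')\mid\mathcal F_m)\le Cq^2/(q+\rho).$$
*In particular, $P(B(t,x)\mid\mathcal F_m)\le Cq$.*

*(iii) $P(\max_{3n/4\le\nu\le3n}|Z_\nu(t)|>1/q)\le Cq^2$.*

**Proof.** (i) The summands with $m<j\le p$ are bounded by $Cq$. Let $\chi$ and $\Sigma$ be the characteristic function and covariance matrix of their sum. Symmetrization and the inequality $\cos u\le1-u^2/3$ for $|u|\le1$ give $|\chi(\theta)|\le\exp(-\theta^{\top}\Sigma\theta/3)$ when $|\theta|\le c/q$. By Lemma 1, the eigenvalues of $\Sigma$ are at least $c$ and $c\rho^2$. So the integral of $|\chi|$ over that disc is at most $C\min(1/q,1/\rho)$. Now apply (C).

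(ii) Let $p=\min\mathcal N$ and
$$M=a_n^{-1}\max_{\nu\in\mathcal N}\big(|S_\nu(t)-S_p(t)|+|S_\nu(t')-S_p(t')|\big).$$
This variable is independent of $\mathcal F_p$, and $EM^2\le Cq^2$ by Doob's inequality. For $\nu\in\mathcal N$ we have $|b_\nu|+|x|(s_\nu-s_p)\le Cqa_n$. Thus $B(t,x)$ implies $|S_p(t)-xs_p(t)|\le(M+Cq)a_n$, and similarly at $t'$. Given $M$, the vector in (i) is confined to $C(1+M/q)^2$ squares of side $q$. Apply (i) and take expectations.

(iii) This follows from Doob's and Chebyshev's inequalities. ∎

In the last two lemmas, $W$ takes at most $N$ values, and the notation is that of (3.1).

**Lemma 3.** *We have $J_n(W,t)^2\le\log N$. Let $0<d\le1$, and let $\mu$ be a measure on $[0,1]$ with $\mu([y-u,y+u])\le2u^d$ for all $y$ and $u>0$. Then, for every real $n>0$,*
$$\sum_{i\ge0}h_{2^in}^{-d}\int J_{2^in}(W,t)^2\,\mu(dt)\le C\log N.$$

**Proof.** Put $\iota_j=I(W;X_j\mid X_1,\dots,X_{j-1})$. Data processing and the chain rule give $\iota_j(t)\le\iota_j$ and $\sum_j\iota_j\le\log N$. This proves the first assertion. We next show that
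$$\int\iota_j(t)\,\mu(dt)\le Ch_j^d\,\iota_j.\tag{5.1}$$
For bounded $j$ this is clear. Otherwise, $B=[t-2h_j,t+2h_j]$ has probability $\beta\le1/2$ under the law $P_X$ of $X_j$.

Let $g$ be the density, with respect to $P_X$, of the conditional law of $X_j$ given $(W,X_1,\dots,X_{j-1})$. Put $\alpha=\int_Bg\,dP_X$. The convex function $\phi(u)=u\log u-u+1$ satisfies $(\sqrt u-1)^2\le\phi(u)\le(u-1)^2$. Since the observations are independent,
$$\iota_j=E\int\phi(g)\,dP_X,\qquad\iota_j(t)=E\Big[\int_B\phi(g)\,dP_X+(1-\beta)\,\phi\Big(\frac{1-\alpha}{1-\beta}\Big)\Big].$$
In particular, $\iota_j(t)$ is Borel in $t$. The second term in brackets is at most
$$2(\alpha-\beta)^2\le8(\sqrt\alpha-\sqrt\beta)^2\le8\beta\,\phi(\alpha/\beta)\le8\int_B\phi(g)\,dP_X,$$
where the last step is Jensen's inequality. Fubini's theorem now gives (5.1).

With $u_{ij}=j/(2^in)$, the sum in the lemma is therefore at most
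$$C\sum_j\iota_j\sum_i\min(1,u_{ij})^{\lambda+1/2}u_{ij}^{-\lambda d}.$$
The inner sum is bounded by two geometric series. ∎

**Lemma 4.** *Let $m=[n/2]$ and $H=2J_n(W,t)$.*

*(i) Let $\psi$, with $|\psi|\le1$, be a function of $W,X_1,\dots,X_m$ and $(X_j^t)_{m<j\le3n}$. Let $\tilde\psi$ be obtained by resampling the last group of arguments independently. Then*
$$|E\psi-E\tilde\psi|\le H^2+2H(E\tilde\psi^2)^{1/2}.$$

*(ii) If $|u_i'(z)|\le(1+|z|/a_n)/a_n$ for each value $i$ of $W$, then*
$$\sum_i\big|\operatorname{Cov}\big(1_{\{W=i\}},u_i(S_m(t))\big)\big|\le CN^{1/2}H.$$

**Proof.** (i) Let $p$ and $\tilde p$ be densities of the laws of the two argument vectors. The Kullback–Leibler divergence of $p$ from $\tilde p$ is the mutual information between $(W,X_1,\dots,X_m)$ and $(X_j^t)_{m<j\le3n}$. By the chain rule and data processing, it is at most
$$\sum_{m<j\le3n}I\big((W,X_1,\dots,X_{j-1});X_j^t\big)=\sum_{m<j\le3n}\iota_j(t)\le H^2.$$
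Hence $\int(\sqrt p-\sqrt{\tilde p})^2\le H^2$. Now write
$$p-\tilde p=(\sqrt p-\sqrt{\tilde p})^2+2\sqrt{\tilde p}\,(\sqrt p-\sqrt{\tilde p})$$
and apply the Cauchy–Schwarz inequality.

(ii) Let $d_{ij}=E(u_i(S_m)\mid\mathcal F_j)-E(u_i(S_m)\mid\mathcal F_{j-1})$. This is a function of $X_1,\dots,X_{j-1}$ and $X_j^t$. Since $|U_j|\le Ca_n$ and $U_j$ is independent of $S_m-U_j$,
$$\|d_{ij}\|_2\le\|u_i(S_m)-u_i(S_m-U_j)\|_2\le C\sigma_j/a_n.$$
The $i$-th covariance equals $\sum_{j\le m}Ed_{ij}\pi_{ij}$, where
$$\pi_{ij}=P(W=i\mid\mathcal F_{j-1},X_j^t)-P(W=i\mid\mathcal F_{j-1}).$$
Pinsker's inequality gives $\sum_iE\pi_{ij}^2\le E(\sum_i|\pi_{ij}|)^2\le2\iota_j(t)$. The sum to be estimated is thus at most
$$CN^{1/2}\sum_{j\le m}n^{-1/2}(j/n)^{\lambda/2}\iota_j(t)^{1/2}\le CN^{1/2}J_n(W,t)\Big(\frac1n\sum_{j\le m}(j/n)^{-1/2}\Big)^{1/2}\le CN^{1/2}H.\qquad∎$$
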